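# A Closed-Form Last Layer Multiplies the Width and Time Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving for the last layer of a neural network at every step often speeds up training, but existing theory does not say by how much. We answer this question for an infinitely wide backbone that outputs $d$ features. Suppose that the tangent kernel has eigenvalues $j^{-p}$ and that the target has energy $j^{-a}$ beyond the $j$-th mode, with $a<p$. Standard training leaves a loss of at least $(d\log d+T^{1/p})^{-a}$ after $T$ steps, up to constants, whatever is done to the last layer. With a closed-form last layer, the backbone tolerates a learning rate $d^p$ times larger, and the loss is of order $(d\,T^{1/p})^{-a}$. The number of steps therefore drops by a factor that is superlinear in the width. The result holds for the nonlinear discrete-time dynamics, from Gaussian initialization and at all times. For Gaussian data and a modified initialization, we also prove that the stochastic proximal method with batch size $B$ gains a factor $\min(B,d)^p$.

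## 1 Introduction

Under a squared loss, the best last layer for given features solves a linear system. Galashov et al. [1] propose to solve this system at every iteration and to apply gradient descent only to the backbone. Their experiments show faster training, a preference for large learning rates, and, on CIFAR-100, gains that grow with the batch size. Their theory addresses convergence of the gradient flow, without a rate, and the gain from a single last layer update. It leaves open whether the method shortens a whole training run by more than a constant factor.

We show that it does, and that the gain is in the training of the *backbone*. The backbone learning rate is normally limited by the top eigenvalue of the neural tangent kernel (NTK). But $d$ random features nearly span the leading eigenfunctions of this kernel. When a large step overshoots along those eigenfunctions, the next solve removes the error. The $d$-th eigenvalue then takes the place of the first in the stability condition.

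The difficulty is that the features are being trained. They leave their initialization and depend on the labels, and losing a single leading eigenfunction would make the large step unstable. Most of our proof shows that this never happens.

We make the following contributions.

1. We prove global convergence of closed-form training at learning rates $d^p$ times the classical limit, and we determine its scaling law with matching bounds (Section 3). On $n$ training points, the condition number in the iteration count falls from $n^p$ to $(n/d)^p$.
2. We prove that no rule for updating the last layer achieves this rate if the backbone respects the classical limit (Section 3.1).
3. We prove a guarantee for the stochastic proximal algorithm of [1], with a speedup that is superlinear in the batch size (Section 4).

### 1.1 Related Work

**Variable projection.** Eliminating linear parameters goes back to Golub and Pereyra [2], and has been applied to neural networks in [3, 4, 5]. Sjöberg and Viberg [3] and Markou et al. [6] compare the local conditioning of the reduced and joint problems. Dus [7] shows that the overparameterized reduced loss has no spurious local minima. We are not aware of an earlier result that gives a speedup growing with the width along a whole trajectory from random initialization.

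**Two-timescale training.** A fast last layer has been used to prove convergence of shallow networks [8, 9]. Zeng et al. [10] give rates to stationarity for general networks, and faster rates when the reduced loss is strongly convex. The reduced loss studied here is not convex [1].

**Deflation.** Removing the leading eigenvalues of a fixed operator is a classical way to precondition it [11]. It can be done with random subspaces [12], is used in kernel regression [13], and occurs implicitly in sketch-and-project methods [14]. Our estimates at initialization are of this standard kind. In our setting, however, the deflating subspace is itself the object being trained.

**Scaling laws.** In power-law models trained by gradient descent or SGD, the terms due to model size and training time add [15, 16, 17]. Bordelon et al. [17] study a bilinear model related to ours by dynamical mean-field theory. They also argue that targets outside the kernel's Hilbert space, which is our case $a<p$, are representative of real data.

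**Techniques.** Lemma A.2 adapts an argument from orthogonal greedy approximation [18]. Lemma A.3 starts from the conservation of norm under scale-invariant losses [19, 20]. The initialization in Section 4 uses the output scaling of lazy training [21].

## 2 Background

**Regression with a wide backbone.** Let $\rho$ be the empirical measure of $n$ training inputs, or a population distribution, in which case $n=\infty$. Let $H=L^2(\rho)$ and let $y\in H$ be the target. The model is $w^\top\phi_\theta(x)$, where the backbone $\phi_\theta$ ends in an affine layer with $d$ outputs. We identify the features with the operator $\Phi:H\to\mathbb R^d$ given by $(\Phi z)_i=\langle\phi_i,z\rangle$, and write $z^\top=\langle z,\cdot\rangle$. The loss is $\|y-\Phi^\top w\|^2$.

As in [1], we keep $d$ finite and send all earlier widths to infinity [22]. The rows of $\Phi_0$ are then independent $\mathcal N(0,Q)$, where $Q$ is the operator of the network's Gaussian process kernel. A gradient step on the backbone becomes

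$$
\Phi_{t+1}=\Phi_t+\alpha_t\,w_t(Kr_t)^\top,\qquad r_t=y-\Phi_t^\top w_t, \tag{1}
$$

where $K$ is the NTK operator and a factor $2$ is absorbed in the learning rate $\alpha_t$. All our results concern this limit. We write $L_t=\|r_t\|^2$. The eigenvalues of $K$ are $\mu_1\ge\mu_2\ge\dots$, and $y_j$ are the coordinates of $y$ in an eigenbasis.

**The classical stability limit.** The backbone block of the Hessian of half the loss has top eigenvalue $\|w\|^2\mu_1$. Joint gradient descent is therefore linearly stable only if the *effective learning rate* $\eta_t:=\alpha_t\|w_t\|^2$ satisfies

$$
\eta_t\le 2/\mu_1. \tag{2}
$$

This holds for every choice of the last layer's own learning rate.

**Power laws.** We use source and capacity conditions.

**Assumption 2.1.** There are exponents $p>1$, $\gamma\ge1$ and $0<a<p$ such that

- (i) $\mu_j\asymp j^{-p}$ for all $j\le n$;
- (ii) $cK^\gamma\preceq Q\preceq CK^\gamma$;
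- (iii) $\sum_{i\ge j}y_i^2\asymp j^{-a}$ for all $j\le\lceil n/2\rceil$.

We set $b=a/p\in(0,1)$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the exponents and constants in this assumption. They never depend on $d$, $n$, the batch size or the time.

**Example.** Take a bias-free ReLU backbone with at least two hidden layers, and uniform inputs on the sphere $S^m$, $m\ge3$. On spherical harmonics of degree $\ell$, the eigenvalues of $K$ and $Q$ are of order $(1+\ell)^{-m-1}$ and $(1+\ell)^{-m-3}$ [23]. So (i) and (ii) hold with $p=1+1/m$ and $\gamma=(m+3)/(m+1)$. If $y$ has energy of order $(1+\ell)^{-2s-1}$ in degree $\ell$, where $0<s<(m+1)/2$, then (iii) holds with $a=2s/m$. This example also satisfies the additional conditions on $K$, $Q$ and $y$ in Section 3, in an eigenbasis that spreads $y$ evenly within each degree.

## 3 The Scaling Law of Closed-Form Training

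The full-batch method of [1], without ridge penalty, is

$$
w_t\in\operatorname*{arg\,min}_w\|y-\Phi_t^\top w\|^2,\qquad
\Phi_{t+1}=\Phi_t+\frac{\eta_t}{\|w_t\|^2}\,w_t(Kr_t)^\top. \tag{3}
$$

Let $P_t$ be the orthogonal projector onto $\ker\Phi_t$, the complement of the span of the features.

**Theorem 3.1.** *Under Assumption 2.1 there are constants $\bar\eta,c,d_0>0$ with the following property. Let $d_0\le d\le n/2$. With probability at least $1-e^{-cd}$ over $\Phi_0$, the statements below hold simultaneously for all sequences*

$$0<\eta_t\le\bar\eta\,d^{\,p}$$

*and all $t\ge0$, where $\tau_t=d^{\,p}+\sum_{s<t}\eta_s$.*

- *(a) We have $w_t\ne0$ and $L_{t+1}\le L_t$. As long as $L_t>0$, we have $\|P_tKP_t\|\asymp d^{-p}$.*
- *(b) We have $L_t\lesssim\tau_t^{-b}$. If $n<\infty$, then also $L_t\le L_0\exp\big(-c\,n^{-p}\sum_{s<t}\eta_s\big)$.*
- *(c) If $n=\infty$ and $\gamma<1+1/p$, then*

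$$
L_t\asymp\tau_t^{-b},\qquad \|w_t\|^2\asymp\|w_0\|^2\,(\tau_t/\tau_0)^{\gamma-1/p-b}.
$$

The proof is in Appendix A. At the largest allowed learning rate, part (c) reads

$$
L_T\asymp d^{-a}\cdot T^{-a/p}\qquad(T\ge1). \tag{4}
$$

The first factor is the loss of $d$ fixed random features. The second is the loss of $T$ steps of kernel gradient descent. Closed-form training attains their product. On $n$ training points, part (b) gives loss $\varepsilon$ within $O((n/d)^p\log(1/\varepsilon))$ steps. Each solve costs $O(nd^2)$ operations, which is the order of one pass through a layer of width $d$.

Part (a) gives the mechanism. By the Courant–Fischer theorem, any $d$ features leave $\|PKP\|\ge\mu_{d+1}$. So at all times, the trained features deflate the kernel as well as its leading eigenfunctions would, up to a constant.

Part (c) shows that the dynamics do not stay near their linearization, since $\|w_t\|$ generically changes by an unbounded factor. It also shows that $\|w_t\|$ need not be measured. With $q=\gamma-1/p$, induction on $t$ gives (4) for a constant learning rate $\alpha_t\propto T^{b-q}$ if $b\le q$, and for $\alpha_t\propto(1+t)^{b-q}$ if $b>q$.

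### 3.1 Comparison with Standard Training

The next result allows the last layer to be chosen in any way, for example by gradient descent, by Adam or by exact solves. It restricts only the backbone step.

**Proposition 3.2.** *Let Assumption 2.1 hold with $n=\infty$. Suppose that $Q$ is diagonal in the eigenbasis of $K$ and that $y_j^2\lesssim j^{-a-1}$. Fix $d\ge2$, $T\ge1$ and a constant $\kappa$. With probability at least $0.99$, every trajectory of (1) such that*

$$
\alpha_s|\langle w_s,w_t\rangle|\le\kappa\quad(s<t\le T),\qquad L_t\le\kappa\quad(t\le T)
$$

*satisfies, for a constant $c_\kappa>0$,*

$$
L_T\ge c_\kappa\big(d\log d+T^{1/p}\big)^{-a}.
$$

The proof is in Appendix B. For constant or nondecreasing $\alpha_t$, the first hypothesis follows from (2). It also allows (2) to be exceeded by any fixed factor.

Hence, for every accuracy $\varepsilon\le c\,(d\log d)^{-a}$, standard training needs $\Omega(\varepsilon^{-p/a})$ steps, while closed-form training needs $O(d^{-p}\varepsilon^{-p/a})$. For the ReLU networks of Section 2, the speedup is $d^{1+1/m}$.

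## 4 The Stochastic Proximal Method

For minibatches we use the Gaussian data model of [15, 16, 17]. An input $x$ has independent standard Gaussian coordinates in the eigenbasis of $K$, a function $z\in H$ takes the value $\langle z,x\rangle$, and labels are noiseless. A fresh batch of size $B$ is a matrix $X_t$ with $B$ rows and independent $\mathcal N(0,1/B)$ entries. Algorithm 1 of [1] becomes

$$
\begin{aligned}
w_{t+1}&=\operatorname*{arg\,min}_w\ \|X_t(y-\Phi_t^\top w)\|^2+\lambda\|w-w_t\|^2,\\
\Phi_{t+1}&=\Phi_t+\alpha\,w_{t+1}(KX_t^\top s_t)^\top,\qquad s_t=X_t(y-\Phi_t^\top w_{t+1}).
\end{aligned}\tag{5}
$$

We change only the initialization. We append one feature that starts at zero, and let $w_0$ put a large weight $W$ on this feature and zero weight on the other $d$. This keeps the features close to their initial values, so the proof is much shorter than that of Theorem 3.1. It also removes the condition on the target. Define

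$$
\mathcal E(\tau)=\min_{v\in H}\Big\{\|y-K^{1/2}v\|^2+\|v\|^2/\tau\Big\}.
$$

Up to a constant, this is the usual bound on the loss of kernel gradient descent after $\tau$ steps.

**Theorem 4.1.** *Assume (i) and (ii) with $n=\infty$, and let $k=\min(B,d)$. For every $y\neq0$ and $T\ge1$ there are deterministic $\lambda,\alpha,W>0$ such that, with probability at least $1-CTe^{-ck}$, the iterates of (5) satisfy*

$$
\frac1T\sum_{t<T}\|y-\Phi_t^\top w_{t+1}\|^2\lesssim\mathcal E(k^pT).
$$

*Under (iii), the right-hand side is $O(k^{-a}T^{-a/p})$.*

The proof, including the hyperparameters, is in Appendix C.

For $B\le d$, one step does the work of $B^p$ steps of gradient descent while using only $B$ samples. After $N=BT$ samples the test error is $O(B^{-(a-b)}N^{-b})$. One-pass SGD on fixed features has error of order $N^{-b}$ [15, 17]. Taking $B=d=N^\beta$ with $0<\beta<1$ raises the sample exponent from $b$ to $b+\beta(a-b)$.

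## 5 Conclusion

A closed-form last layer preconditions the backbone, and it keeps doing so while the features are trained. Under power-law spectra this divides the number of steps by $d^p$, so the width and time scaling laws multiply. This offers an explanation for the large learning rates and the batch size dependence reported in [1].

Our results assume an infinitely wide backbone and a scalar output. Theorem 3.1 covers full batches and targets with $a<p$. Theorem 4.1 needs Gaussian data, noiseless labels and a modified initialization. We have not proved the stochastic result from standard initialization, and this is the most natural next question.

## Appendix A: Analysis of Closed-Form Training

This appendix proves Theorem 3.1 by induction on time. If the loss has decreased so far, the last layer cannot have become too small (A.3). This limits how much the features can have degraded (A.4), which in turn makes the next step decrease the loss (A.5).

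### A.1 Normalization and Initialization

The recursion (3) is equivariant under rescaling $\Phi$, under rescaling $y$, and under multiplying $K$ by a constant while dividing $\eta_t$ by it. We replace $K$ by $d^pK$ and $y$ by $d^{a/2}y$, and rescale $\Phi$. We may then assume that

$$
\mu_j\asymp(d/j)^p,\qquad \sum_{i\ge j}y_i^2\asymp\mu_j^{\,b}\quad(j\le\lceil n/2\rceil),\qquad \eta_t\le\bar\eta\le1,\qquad \tau_t=1+\sum_{s<t}\eta_s,
$$

and that the rows of $\Phi_0$ are $\mathcal N(0,Q/d)$ with $Q\asymp K^\gamma$. Since $\mu_1\asymp d^p$, taking $d_0$ large makes $\mu_1$ exceed each constant threshold used below.

Let $\Pi_\nu$ be the spectral projector of $K$ onto $(0,\nu]$, and let $\Pi_\nu^\perp=I-\Pi_\nu$. Set $\nu_*=\mu_{\lceil n/2\rceil}$, with $\nu_*=0$ if $n=\infty$. Then $\nu_*\lesssim1$ and $K\succeq c\nu_*I$. For all $\nu>0$,

$$
\|\Pi_\nu y\|^2\lesssim\nu^b,\qquad \|K^{-1/2}\Pi_\nu^\perp y\|^2\lesssim\nu^{b-1}. \tag{6}
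$$

The second bound follows from the first by summing over dyadic bands, because $b<1$. For $\nu_*\le\nu\le\mu_1$ we also have $\|\Pi_\nu y\|^2\gtrsim\nu^b$. So there is a constant $R\ge2$ such that

$$
\|(\Pi_\nu-\Pi_{\nu/R})y\|^2\gtrsim\nu^b\qquad(\nu_*\le\nu\le\mu_1). \tag{7}
$$

We use two standard facts about Gaussian matrices [24].

- **(G1)** Let $G$ have $N$ independent $\mathcal N(0,\Sigma)$ rows. With probability at least $1-2e^{-x}$, every unit vector $w\in\mathbb R^N$ satisfies $\big|\|G^\top w\|-\sqrt{\operatorname{tr}\Sigma}\big|\le C\sqrt{(N+x)\|\Sigma\|}$.
- **(G2)** Let $G$ be a standard Gaussian matrix with $N$ rows and at most $N/4$ columns. With probability at least $1-2e^{-N/32}$, its singular values lie in $[\sqrt N/4,\,2\sqrt N]$.

Set $q=\gamma-1/p$ if this is less than $1$, and $q=1/2$ otherwise. Thus $0<q<1$ and $q\le\gamma-1/p$. Fix a constant $\Lambda_0\ge1$ such that $\Pi_{\Lambda_0}^\perp$ has rank at most $d/4$.

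**Lemma A.1.** *With probability at least $1-e^{-cd}$, the following hold.*

- *(I1) For every $\Lambda\ge1$ and $\nu\le\Lambda$, we have $\|\Phi_0\Pi_\nu\|^2\le C_\Lambda\nu^q$.*
- *(I2) For $z\in\operatorname{ran}\Pi_{\Lambda_0}^\perp$, we have $\|\Phi_0z\|^2\ge c_1\|K^{1/2}z\|^2$.*
- *(I3) In the setting of part (c), let $\hat y_\nu=\Pi_\nu y/\|\Pi_\nu y\|$. For all $\nu\in2^{\mathbb Z}$ below a constant and all $w$,*

$$
\|\Pi_\nu\Phi_0^\top w\|\ge c_2\nu^{q/2}\|w\|,\qquad \|\Phi_0\hat y_\nu\|\le\tfrac18c_2\nu^{q/2}.
$$

*Proof.* The rows of $\Phi_0\Pi_\nu$ have covariance $\Sigma=\Pi_\nu Q\Pi_\nu/d$. It satisfies $\|\Sigma\|\lesssim\nu^\gamma/d$ and $\operatorname{tr}\Sigma\lesssim\nu^{\gamma-1/p}$. The trace bound is two-sided if $n=\infty$ and $\nu\le1$.

Apply (G1) for each $\nu\in2^{\mathbb Z}$ with $x=d(\nu+1/\nu)^{1/(2p)}$. The failure probabilities sum to $O(e^{-d})$. For $\nu\le1$ the squared deviation is $O(\nu^{\gamma-1/(2p)})$, which is $o(\nu^{\gamma-1/p})$ as $\nu\to0$. For $1<\nu\le2\Lambda$ it is at most $C_\Lambda$. This gives (I1) and the first half of (I3). The second half is (G1) for the single column $\Phi_0\hat y_\nu$, with the same $x$.

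For (I2), fact (G2) gives $\|\Phi_0z\|^2\ge\langle z,Qz\rangle/16$ on $\operatorname{ran}\Pi^\perp_{\Lambda_0}$, and $K^\gamma\succeq K$ on this space. ∎

The rest of Appendix A is deterministic on this event.

### A.2 The Spectral Scale of the Residual

Write $g_t=K^{1/2}r_t$. The normal equations give $\Phi_tr_t=0$, and hence $L_t=\langle r_t,y\rangle$. Define

$$
\nu_t=\max\{\nu_*,\,C_1L_t^{1/b}\}.
$$

By (7), we can choose $C_1$ so that $\|\Pi_{\nu_t}y\|\ge2\|r_t\|$ whenever $\nu_t\le\mu_1$.

**Lemma A.2.** *We have $\|g_t\|^2\gtrsim\nu_tL_t$. Moreover, $\nu_0\le C_0$ for a constant $C_0\ge1$.*

*Proof.* By (6), for every $\nu>0$,

$$
L_t=\langle r_t,y\rangle\le C\nu^{b/2}\sqrt{L_t}+C\nu^{(b-1)/2}\|g_t\|.
$$

Taking $\nu$ to be a small multiple of $L_t^{1/b}$ gives $\|g_t\|^2\gtrsim L_t^{1+1/b}$. Also $\|g_t\|^2\gtrsim\nu_*L_t$. This proves the first claim.

By (I2), the identity $\Phi_0r_0=0$ and (I1),

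$$
\|K^{1/2}\Pi^\perp_{\Lambda_0}r_0\|\lesssim\|\Phi_0\Pi^\perp_{\Lambda_0}r_0\|=\|\Phi_0\Pi_{\Lambda_0}r_0\|\lesssim\|r_0\|.
$$

So $\|g_0\|^2\lesssim L_0$, and the first claim gives $L_0\lesssim1$. Hence $\nu_0\lesssim1$. ∎

The statement to be proved by induction is

$$
\delta_s:=L_s-L_{s+1}\ge\eta_s\|g_s\|^2. \tag{8}
$$

If the loss reaches zero, the features stop moving and there is nothing more to prove. **In the rest of A.2 and in A.3–A.5, we fix $t$ with $L_t>0$ and assume (8) for all $s<t$.** Then $0<\nu_t\le\dots\le\nu_0\le C_0$.

For $s\le t$, put $\zeta=\Pi_{\nu_s}y$. Then $\langle w_s,\Phi_s\zeta\rangle=\langle y-r_s,\zeta\rangle\ge\|\zeta\|^2/2$. So $w_s\ne0$, and

$$
\|w_s\|^{-1}\lesssim\nu_s^{-b/2}\,\|\Phi_s\Pi_{\nu_s}\|. \tag{9}
$$

We also need two sums. Let $\omega_s=\nu_s^{q-1-b/2}\delta_s/\sqrt{L_s}$. For every $u\le t$,

$$
\sum_{s<u}\omega_s\lesssim\nu_u^{q-1},\qquad\sum_{s<u}\delta_s\nu_s^{q-b}\lesssim1. \tag{10}
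$$

To see this, group the times according to the dyadic interval $(\nu/2,\nu]$ that contains $\nu_s$. Each group is an interval of times on which $L_s\lesssim\nu^b$. On a group, $\sum\delta_s$ telescopes to $O(\nu^b)$. Since $\delta_s/\sqrt{L_s}\le2(\sqrt{L_s}-\sqrt{L_{s+1}})$, the sum of these ratios is $O(\nu^{b/2})$. The group therefore contributes $O(\nu^{q-1})$ and $O(\nu^q)$ to the two sums. Both series over groups are geometric, which proves (10).

### A.3 A Lower Bound on the Last Layer

**Lemma A.3.** *There is a constant $\eta_1>0$ such that, if $\bar\eta\le\eta_1$, then for all $s\le t$*

$$
\|\Phi_s\Pi_{R\nu_s}\|^2\lesssim\nu_s^q,\qquad\|w_s\|^{-2}\lesssim\nu_s^{q-b}. \tag{11}
$$

*Moreover, for a constant $E$,*

$$
\sum_{s<t}\frac{\eta_s\|g_s\|^2}{\|w_s\|^2}\le E. \tag{12}
$$

*None of these constants depends on $\bar\eta$.*

*Proof.* Let $\Lambda\ge RC_0$ be a constant to be chosen. In this proof, only constants written $C_\Lambda$ depend on it. We have

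$$
\Phi_u\Pi_\Lambda=\Phi_0\Pi_\Lambda+D_uK^{1/2},\qquad D_u=\sum_{s<u}\frac{\eta_s}{\|w_s\|^2}\,w_s(\Pi_\Lambda g_s)^\top.
$$

We prove by induction on $u\le t$ that, for a constant $A\ge1$,

$$
\|D_u\|_F^2\le A^2\nu_u^{q-1}. \tag{13}
$$

This holds for $u=0$. If it holds at time $s$, then (I1) and (9) give

$$
\|\Phi_s\Pi_{R\nu_s}\|\le CA\nu_s^{q/2},\qquad\|w_s\|^{-1}\le CA\nu_s^{(q-b)/2}. \tag{14}
$$

Assume (13) for all $s<u$. For such $s$, dropping the subscript on the right,

$$
\|D_{s+1}\|_F^2-\|D_s\|_F^2\le\frac{2\eta}{\|w\|^2}\langle w,Dg\rangle+\frac{\eta^2\|g\|^2}{\|w\|^2}.
$$

Because $\Phi r=0$,

$$
\langle w,Dg\rangle=\langle w,(\Phi-\Phi_0)\Pi_\Lambda r\rangle=\langle r-y,\Pi_\Lambda^\perp r\rangle-\langle w,\Phi_0\Pi_\Lambda r\rangle.
$$

By (6) and $\|r\|\lesssim1$, the first term is at most $C\Lambda^{(b-1)/2}\|g\|$.

For the second term, split $\Pi_\Lambda r$ into $\Pi_\nu r$ and the dyadic bands above $\nu=\nu_s$. By (I1), the inequality $q<1$ and Lemma A.2,

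$$
\|\Phi_0\Pi_\Lambda r\|\le C_\Lambda\Big(\nu^{q/2}\|r\|+\sum_{i\ge0}(2^i\nu)^{(q-1)/2}\|g\|\Big)\le C_\Lambda\nu^{(q-1)/2}\|g\|.
$$

Next, (8) and Lemma A.2 give $\eta\|g\|\le\delta/\|g\|\lesssim\delta/\sqrt{\nu L}$. Also $\eta^2\|g\|^2\le\bar\eta\delta\lesssim\bar\eta\,\nu^{b/2}\delta/\sqrt L$. Combining these bounds with (14),

$$
\|D_{s+1}\|_F^2-\|D_s\|_F^2\le\Big(CA^2\Lambda^{(b-1)/2}\nu_s^{(1-b)/2}+C_\Lambda A+CA^2\bar\eta\,\nu_s\Big)\omega_s.
$$

Since $\nu_s\le C_0$, summing and using (10) yields

$$
\|D_u\|_F^2\le\Big(C\big(\Lambda^{(b-1)/2}+\bar\eta\big)A^2+C_\Lambda A\Big)\nu_u^{q-1}.
$$

Choose $\Lambda$ large and $\eta_1$ small, so that the coefficient of $A^2$ is at most $1/2$. Then take $A=\max\{1,2C_\Lambda\}$. This proves (13), and (14) gives (11). Finally, (12) follows from (8), (11) and the second sum in (10). ∎

### A.4 The Features Keep Deflating the Kernel

**Lemma A.4.** *If $\bar\eta\le\eta_1$, there is a constant $M$, independent of $\bar\eta$, such that for all $z\in H$*

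$$
\|K^{1/2}z\|^2\le M\big(\|\Phi_tz\|^2+\|z\|^2+\nu_t^{-b}\langle y,z\rangle^2\big). \tag{15}
$$

*Proof.* Let $u\perp y$. Then $\langle w_s,\Phi_su\rangle=\langle y-r_s,u\rangle=-\langle r_s,u\rangle$. Expanding (3) gives

$$
\|\Phi_tu\|^2=\|\Phi_0u\|^2+\sum_{s<t}\frac{\eta_s}{\|w_s\|^2}\Big(\eta_s\langle Kr_s,u\rangle^2-2\langle r_s,u\rangle\langle Kr_s,u\rangle\Big). \tag{16}
$$

So on $y^\perp$, the Gram operator of the features changes only at second order in the residual. We apply (16) to vectors supported on large eigenvalues, and to vectors supported on a narrow band. We then decompose a general $z$ into such vectors.

*Step 1: large eigenvalues.* Let $\Lambda_1=\max\{\Lambda_0,C_0,4E/c_1\}$. Suppose that $u\perp y$ and $u\in\operatorname{ran}\Pi^\perp_{\Lambda_1}$. Then

$$
|\langle r_s,u\rangle\langle Kr_s,u\rangle|\le\|g_s\|^2\|K^{-1/2}u\|\|K^{1/2}u\|\le\|g_s\|^2\|K^{1/2}u\|^2/\Lambda_1.
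$$

By (16), (I2) and (12),

$$
\|\Phi_tu\|^2\ge\tfrac12c_1\|K^{1/2}u\|^2. \tag{17}
$$

*Step 2: narrow bands.* For $i\ge0$, let $\sigma_i=\Lambda_1R^{1-i}$ and $S_i=\Pi_{\sigma_i}-\Pi_{\sigma_{i+1}}$. For $i\ge1$, set

$$
E_i=\sum_{s<t}\frac{\eta_s\|(S_{i-1}+S_i)g_s\|^2}{\|w_s\|^2},\qquad\text{so that}\quad\sum_{i\ge1}E_i\le2E.
$$

Suppose that $u\perp y$ and $u\in\operatorname{ran}(S_{i-1}+S_i)$. Then $\|K^{-1/2}u\|\|K^{1/2}u\|\le R\|u\|^2$ and $\|K^{1/2}u\|^2\le\sigma_0\|u\|^2$. By (16) and (I1),

$$
\|\Phi_tu\|^2\lesssim(\sigma_i^q+E_i)\|u\|^2. \tag{18}
$$

*Step 3: decomposition.* Let $J$ be the last index with $\sigma_J\ge\nu_t$. Then $J\ge1$ and $\sigma_J<R\nu_t$. For $0\le i\le J$, define

$$
\zeta_i=\frac{S_iy}{\|S_iy\|^2},\qquad \beta_i=\langle y,\Pi^\perp_{\sigma_{i+1}}z\rangle,\qquad z_i=\Pi^\perp_{\sigma_{i+1}}z-\beta_i\zeta_i.
$$

Each $z_i$ is orthogonal to $y$, and (7) gives $\|\zeta_i\|\lesssim\sigma_i^{-b/2}$. Write $z=z_0+\sum_{i=1}^Ju_i+v$, where

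$$
u_i=z_i-z_{i-1}=S_iz-\beta_i\zeta_i+\beta_{i-1}\zeta_{i-1},\qquad v=z-z_J=\Pi_{\sigma_{J+1}}z+\beta_J\zeta_J.
$$

Step 1 applies to $z_0$, Step 2 applies to each $u_i$, and $v\in\operatorname{ran}\Pi_{R\nu_t}$.

We have $\beta_i=\langle y,z\rangle-\sum_{j>i}\langle S_jy,S_jz\rangle$. So (6) gives

$$
\|\beta_i\zeta_i\|\lesssim\sigma_i^{-b/2}|\langle y,z\rangle|+\sum_{j>i}R^{-(j-i)b/2}\|S_jz\|.
$$

Put $Z^2=\|z\|^2+\nu_t^{-b}\langle y,z\rangle^2$. Young's convolution inequality and the bound $\sum_{i\le J}\sigma_i^{-b}\lesssim\nu_t^{-b}$ give $\sum_{i\le J}\|\beta_i\zeta_i\|^2\lesssim Z^2$. Hence $\sum_i\|u_i\|^2+\|v\|^2\lesssim Z^2$.

*Step 4: conclusion.* By (18), Cauchy–Schwarz and (11),

$$
\|\Phi_t(z-z_0)\|\lesssim\Big(\sum_{i\ge1}(\sigma_i^q+E_i)\Big)^{1/2}\Big(\sum_{i=1}^J\|u_i\|^2\Big)^{1/2}+\|\Phi_t\Pi_{R\nu_t}\|\|v\|\lesssim Z.
$$

Now (17) gives $\|K^{1/2}z_0\|\lesssim\|\Phi_tz\|+Z$. The vector $z-z_0=\Pi_{\sigma_1}z+\beta_0\zeta_0$ lies in $\operatorname{ran}\Pi_{\sigma_0}$ and has norm $O(Z)$. So $\|K^{1/2}(z-z_0)\|\lesssim Z$, and (15) follows. ∎

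### A.5 Descent, and Proof of Parts (a) and (b)

We now prove (8) at time $t$, and drop the subscript $t$. Taking $z=r$ in (15) and using $L\lesssim\nu^b$ gives $\|g\|^2\lesssim L$.

By (15), the linear functional $(\Phi z,\,z,\,\nu^{-b/2}\langle y,z\rangle)\mapsto\langle Kr,z\rangle$ has norm at most $\sqrt M\|g\|$. The Riesz representation theorem then gives $h_0\in\mathbb R^d$, $e_0\in H$ and $\xi\in\mathbb R$ with

$$
Kr=\Phi^\top h_0+e_0+\xi y,\qquad\|h_0\|^2+\|e_0\|^2+\nu^b\xi^2\le M\|g\|^2.
$$

Substituting $y=\Phi^\top w+r$, we obtain $Kr=\Phi^\top h+e$, where $h=h_0+\xi w$ and $e=e_0+\xi r$. Here $\|e\|\lesssim\|g\|$ and $\langle r,e\rangle=\langle r,Kr\rangle=\|g\|^2$.

Let $\chi=\langle h,w\rangle/\|w\|^2$. By (11),

$$
|\chi|\le\frac{\|h_0\|}{\|w\|}+|\xi|\lesssim\sqrt L\,\big(\nu^{(q-b)/2}+\nu^{-b/2}\big)\lesssim1.
$$

For small $\bar\eta$, the number $\eta'=\eta/(1+\eta\chi)$ therefore lies in $[\frac34\eta,2\eta]$. Consider the last layer $w'=w-\eta'h$. Since $\eta(1-\eta'\chi)=\eta'$,

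$$
\Phi_{t+1}^\top w'=\Phi^\top w-\eta'\Phi^\top h+\eta'Kr=\Phi^\top w+\eta'e.
$$

The optimal last layer does at least as well as $w'$. So, once $\bar\eta$ is a sufficiently small constant,

$$
L_{t+1}\le\|r-\eta'e\|^2\le L_t-2\eta'\|g\|^2+C\eta'^2\|g\|^2\le L_t-\eta\|g\|^2.
$$

This completes the induction.

For part (a), let $z\in\ker\Phi_t$. Then $\langle y,z\rangle=\langle r_t,z\rangle$, so (15) gives $\|K^{1/2}z\|^2\lesssim\|z\|^2$. Courant–Fischer gives $\|P_tKP_t\|\ge\mu_{d+1}\gtrsim1$.

For part (b), combine (8) with Lemma A.2 to get $L_{t+1}\le(1-c\eta_t\nu_t)L_t$. The bound $\nu_t\gtrsim L_t^{1/b}$ gives $L_{t+1}^{-1/b}\ge L_t^{-1/b}+c\eta_t$. Since $L_0\lesssim1$, it follows that $L_t\lesssim\tau_t^{-b}$. The bound $\nu_t\ge\nu_*$ gives the exponential rate. Undoing the normalization proves (a) and (b). ∎

### A.6 Proof of Part (c)

Here $q=\gamma-1/p$ and $\nu_*=0$, so part (b) gives $\nu_s\lesssim1/\tau_s$. By (11), $\|r_s\|/\|w_s\|\lesssim\tau_s^{-q/2}$. For every $\nu>0$,

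$$
\|(\Phi_t-\Phi_0)\Pi_\nu\|\le\nu\sum_{s<t}\eta_s\frac{\|r_s\|}{\|w_s\|}\lesssim\nu\,\tau_t^{1-q/2}=(\nu\tau_t)^{1-q/2}\nu^{q/2}.
$$

Choose $\nu\in2^{\mathbb Z}$ with $\nu\asymp1/\tau_t$, small enough that (I3) applies and that $\|(\Phi_t-\Phi_0)\Pi_\nu\|\le\frac18c_2\nu^{q/2}$. Let $F=\Pi_\nu\Phi_t^\top w_t$. Then

$$
\|F\|\ge\tfrac78c_2\nu^{q/2}\|w_t\|,\qquad|\langle F,\hat y_\nu\rangle|\le\tfrac14c_2\nu^{q/2}\|w_t\|\le\tfrac12\|F\|.
$$

Therefore

$$
L_t\ge\|\Pi_\nu y-F\|^2\ge\tfrac12\big(\|\Pi_\nu y\|^2+\|F\|^2\big)\gtrsim\tau_t^{-b}+\tau_t^{-q}\|w_t\|^2.
$$

With part (b), this gives $L_t\asymp\tau_t^{-b}$ and $\|w_t\|^2\lesssim\tau_t^{q-b}$. It follows that $\nu_t\asymp1/\tau_t$, so (11) gives $\|w_t\|^2\gtrsim\tau_t^{q-b}$. Undoing the normalization proves (c). ∎

## Appendix B: Analysis of Standard Training

This appendix proves Proposition 3.2, in the original units. Constants may depend on $\kappa$.

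Let $k=\lceil C_*(d\log d+T^{1/p})\rceil$ for a large constant $C_*$, and let $\Pi$ project onto the coordinates $j>k$. Then $\kappa T\mu_{k+1}\le1/8$ and $\|\Pi y\|^2\asymp k^{-a}$. Choose $1\le J\lesssim\log k$ with $8^{-J}\sqrt\kappa\le\|\Pi y\|/7$. Define

$$
V=\operatorname{span}\{K^j\Pi\Phi_0^\top w:\ 0\le j<J,\ w\in\mathbb R^d\}\subset\operatorname{ran}\Pi.
$$

This space has dimension at most $dJ$ and does not depend on the trajectory.

We first show that $V$ captures little of the target. Flipping the sign of any coordinate preserves the law of $\Phi_0$ and commutes with $K$ and $\Pi$. So the expectation of the orthogonal projector $P_V$ is diagonal, with trace at most $dJ$. Hence

$$
\mathbb E\|P_Vy\|^2\le dJ\max_{j>k}y_j^2\lesssim\frac{d\log k}{k}\|\Pi y\|^2.
$$

For large $C_*$, Markov's inequality gives $\operatorname{dist}(\Pi y,V)\ge\frac67\|\Pi y\|$ with probability at least $0.99$.

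We next show that training stays close to $V$. By (1),

$$
\Pi r_t=\Pi y-\Pi\Phi_0^\top w_t-\sum_{s<t}\alpha_s\langle w_s,w_t\rangle K\Pi r_s.
$$

Write this as $x=f-\mathcal Cx$, where $x=(\Pi r_t)_{t\le T}$ and $f=(\Pi y-\Pi\Phi_0^\top w_t)_{t\le T}$. For a fixed trajectory, $\mathcal C$ is linear on sequences in $\operatorname{ran}\Pi$. In the norm $\max_t\|x_t\|$, it has norm at most $1/8$. Iterating gives

$$
x=\sum_{j<J}(-\mathcal C)^jf+(-\mathcal C)^Jx.
$$

Evaluate this at time $T$. The terms that come from $\Pi\Phi_0^\top w_t$ lie in $V$. The terms that come from $\Pi y$ sum to $\Pi y$, up to an error of norm at most $\|\Pi y\|/7$. The remainder has norm at most $8^{-J}\sqrt\kappa$. So

$$
\operatorname{dist}(\Pi y,V)\le\|r_T\|+\tfrac27\|\Pi y\|.
$$

Therefore $L_T\ge\frac{16}{49}\|\Pi y\|^2\gtrsim k^{-a}$. ∎

## Appendix C: Analysis of the Stochastic Proximal Method

This appendix proves Theorem 4.1. We may assume that $k$ exceeds a constant, since otherwise the probability bound is vacuous.

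**Normalization.** Rescaling $K$, $\Phi$ or $y$ only rescales $\lambda$, $\alpha$ and $W$. We may therefore assume that $\mu_j\asymp(k/j)^p$, that the $d$ random rows of $\Phi_0$ are $\mathcal N(0,Q/d)$ with $Q\asymp K^\gamma$, and that $\mathcal E(T)=1$ for the rescaled kernel. Thus

$$
y=K^{1/2}v+e,\qquad\|v\|^2\le T,\qquad\|e\|\le1.
$$

We must show that the average loss is $O(1)$. In these units we take

$$
\lambda=1,\qquad W=C_WT,\qquad\alpha=\eta/W^2,
$$

where $\eta\le1$ is a small constant and $C_W$ is a large constant.

**Random events.** Let $\Pi$ project onto the coordinates $j>k/8$, and define $\mathcal Az=(\Phi_0\Pi z,\,K^{1/2}\Pi z)$. With probability $1-Ce^{-cd}$,

$$
\|\mathcal A\|\lesssim1,\qquad\|\mathcal A\|_F^2\lesssim k,\qquad\|K^{1/2}z\|\lesssim\|\Phi_0z\|+\|\mathcal Az\|\quad(z\in H). \tag{19}
$$

The first bound is (G1) for $\Phi_0\Pi$. The second is (G1) for the rows of $\Phi_0\Pi$ concatenated into one vector. The third follows by applying (G2) to the leading coordinates, as in (I2).

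The batch $X_t$ is independent of the past. So (G1) and (G2) show that, with probability $1-CTe^{-cB}$, for all $t<T$,

$$
\|X_t\mathcal A^\top\|\lesssim1,\qquad\|X_tz\|\asymp\|z\|\ \text{ on }\ \operatorname{span}\{e,\,y-\Phi_t^\top w_t\}+\ker\Pi. \tag{20}
$$

We work on these events.

**One step.** Define

$$
g=K^{1/2}X_t^\top s_t,\qquad h=w_{t+1}-w_t,\qquad\ell_t=\|s_t\|^2+\|h\|^2.
$$

Optimality of $w_{t+1}$ gives $h=\Phi_tX_t^\top s_t$. Write $\Phi_t=\Phi_0+\Delta_tK^{1/2}$, where $\Delta_0=0$ and $\Delta_{t+1}=\Delta_t+\alpha w_{t+1}g^\top$. We claim that, if $\|\Delta_t\|$ is below a small constant, then

$$
\|g\|^2\lesssim\ell_t,\qquad\|y-\Phi_t^\top w_{t+1}\|^2\lesssim\ell_t. \tag{21}
$$

For the first bound, apply (19) to finite truncations of $X_t^\top s_t$. All the operators involved are Hilbert–Schmidt, so we may pass to the limit almost surely. With (20), this gives $\|g\|\lesssim\|h\|+\|\Delta_t\|\|g\|+\|s_t\|$. The middle term is absorbed on the left.

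For the second bound, write $y-\Phi_t^\top w_{t+1}=z-\Pi\Phi_t^\top h$. The vector $z$ lies in the subspace in (20). Moreover $\Pi\Phi_t^\top h=\mathcal A^\top(h,\Delta_t^\top h)$, so this vector and its image under $X_t$ both have norm $O(\|h\|)$. Hence $\|z\|\lesssim\|X_tz\|\lesssim\|s_t\|+\|h\|$, which proves (21).

**Potential.** Define

$$
u_t=w_t-w_0,\qquad D_t=\Delta_t-w_0v^\top/W^2,\qquad V_t=\|u_t\|^2+\|D_t\|_F^2/\alpha.
$$

Then $V_0\le T/\eta$. Since $\Phi_0^\top w_0=0$, we have $\Phi_t^\top w_0=y-e+K^{1/2}D_t^\top w_0$. Expanding the squares gives

$$
\|u_{t+1}\|^2-\|u_t\|^2=-2\|s_t\|^2-\|h\|^2+2\langle X_te,s_t\rangle-2\langle w_0,D_tg\rangle, \tag{22}
$$

$$
\big(\|D_{t+1}\|_F^2-\|D_t\|_F^2\big)/\alpha=2\langle w_{t+1},D_tg\rangle+\alpha\|w_{t+1}\|^2\|g\|^2. \tag{23}
$$

We prove by induction that $V_t\le C_2T$ for all $t\le T$, where the constant $C_2$ is chosen before $C_W$.

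Assume this bound up to time $t<T$. Then $\|D_t\|\le\sqrt{V_t}/W$ and $\|\Delta_t\|\le(\sqrt{V_t}+\sqrt T)/W$. So (21) applies once $C_W$ is large. By (22),

$$
\|u_{t+1}\|^2\le V_t-\ell_t+C\sqrt{\ell_t}\,\big(1+\sqrt{V_t}\big)\lesssim1+V_t.
$$

For large $C_W$, it follows that $\|u_{t+1}\|\|D_t\|\le1$ and $\|w_{t+1}\|\le2W$.

When we add (22) and (23), the terms in $D_t$ combine to $2\langle u_{t+1},D_tg\rangle\le2\|g\|$. So, for small $\eta$,

$$
V_{t+1}-V_t\le-\ell_t+C\sqrt{\ell_t}+C\eta\,\ell_t\le-\tfrac12\ell_t+C_3,
$$

where $C_3$ depends on neither $C_2$ nor $C_W$. Taking $C_2=1/\eta+C_3$ closes the induction.

Summing over $t$ gives $\sum_{t<T}\ell_t\le2C_2T$. By (21), the average loss is $O(1)$, as required. Under (iii), the choice $v=K^{-1/2}\Pi^\perp_{1/\tau}y$ and the bounds (6), which also hold in the original units, give $\mathcal E(\tau)\lesssim\tau^{-b}$. ∎
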